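# The Method of Moments Can Be Arbitrarily Inefficient for Many High-Dimensional Variance Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Johnstone, Wu and Xie use moment matching to estimate parametric spectra of simultaneously diagonalizable variance components in dimension $p$. We construct a Gaussian model in their framework in which moments miss information that another method recovers. It has $k\ge72$ components with $m$ realizations each, and a small residual variance. The null spaces of the components are mutually orthogonal and have dimensions close to $p/k$. Suppose that $m/p\to c\in(1/2,c_k)$, where $c_k$ is explicit and tends to $1$. An estimator based on exhaustive search then finds every null-space dimension exactly, except with exponentially small probability. In contrast, every polynomial in the data of degree at most $\delta p$, for a fixed $\delta>0$, estimates such a dimension with worst-case mean squared error bounded away from zero. Every function of a fixed number of nondegenerate moments errs with probability bounded away from zero. For a continuous heritability parameter, the loss in accuracy can be made an arbitrarily large constant factor.

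## 1 Introduction

The multi-trait linear mixed model describes $p$ traits of $n$ individuals by

$$
Y=X\beta+\sum_r U_r\alpha_r,\qquad \alpha_r\sim N(0,\mathrm{Id}_{I_r}\otimes\Sigma_r), \tag{1}
$$

with known design matrices and independent random effects. When $p$ is comparable to $n$, the matrices $\Sigma_r$ cannot in general be estimated consistently, but their spectra can.

Johnstone, Wu and Xie [14] assume that the $\Sigma_r$ share an unknown eigenbasis and that their eigenvalues follow a parametric model. They estimate the parameters by matching the moments $p^{-1}\operatorname{Tr}(p^{-1}Y^TBY)^l$, and prove a central limit theorem at scale $1/p$. In their simulations, using two matrices $B$ is markedly better than using one.

This suggests a general way to improve the method: take more matrices $B$, higher moments, and mixed moments of different quadratic forms, and combine them optimally. We ask whether such improvements approach the best possible accuracy.

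We show that they need not. In the model constructed below, polynomials of degree up to a constant multiple of $p$ cannot reliably separate two adjacent null-space dimensions. Nevertheless, the data determine these dimensions exactly with overwhelming probability.

### 1.1 Motivation from quantitative genetics

The null space of a genetic covariance matrix consists of the trait combinations that cannot respond to selection. Its dimension is one of the main targets in [14].

Consider $k$ populations whose genetic covariances have common principal components [11]. Population $r$ has $m$ observations and lacks genetic variance on a subspace of dimension $d\approx p/k$. The $k$ subspaces are mutually orthogonal. This is a deliberately extreme configuration, chosen to test the method.

A heuristic count, of the kind used for identification in factor analysis [1], explains the example. Without residual noise, each null space satisfies $md$ linear equations. One subspace has $d(p-d)$ degrees of freedom, so finding it from its own population requires $m\approx p$. The whole orthogonal family has only $p(p-d)/2$ degrees of freedom, so finding all the subspaces jointly should require only $m\approx p/2$. We prove that exhaustive search achieves this saving, and that for large $k$ moments achieve almost none of it.

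### 1.2 Related work

Moment estimators of a single covariance spectrum were studied by Bai, Chen and Yao [2] and by Kong and Valiant [15]. For mixed models, the limiting spectra of quadratic forms are described in [10], and their fluctuations in [23]. We know of no earlier result that separates all moment estimators from unrestricted estimators in this setting. In the positive direction, Balanov, Bendory and Edidin [3] show that the generalized method of moments is almost efficient in Gaussian latent-variable models at low signal-to-noise ratio.

The closest lower bounds concern a single spike. Onatski, Moreira and Hallin [18] prove contiguity between a subcritical spike and white noise. Bandeira, Kunisky and Wein [4] prove a low-degree bound for the spiked Wishart model, including negative spikes. In both papers the null hypothesis is pure noise. In our problem both hypotheses contain a signal of rank proportional to $p$, and the two are statistically distinguishable.

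We follow the dual-certificate strategy of Sohn and Wein [21], which represents a linear functional on polynomials through orthogonal polynomials in the underlying noise. That strategy has been extended to tests between two planted models [20], and to degree $o(p)$ in the spiked Wigner model [12]. Invariant theory was used for low-degree bounds by Kunisky, Moore and Wein [16]. Our contribution is the certificate itself, which solves a recursion in noncommuting variables and uses only the directions in which the noise is not small.

Low-degree bounds do not in general imply computational hardness [13], and we make no such claim.

### 1.3 Outline of paper

Section 2 defines the model and the estimators, and states the results. Section 3 collects the published results that we use. Section 4 proves the two theorems, and the Appendix proves the corollary that combines them.

*Notations.* For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. We write $[k]=\{1,\dots,k\}$. A function $T(Y)$ is *invariant* if $T(YO)=T(Y)$ for every orthogonal $p\times p$ matrix $O$. Traces of products of matrices $Y^TBY$ are invariant polynomials.

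## 2 Model and main results

Let $p=kd$ and $n=km$. In (1) take $X=0$ and $k+1$ random effects. For $r\in[k]$, let $U_r$ consist of the $r$th group of $m$ columns of $\mathrm{Id}_n$, and let $U_{k+1}=\mathrm{Id}_n$.

**Assumption 1.** For some $\tau\in(0,1]$ and some orthogonal projections $P_1,\dots,P_k$ with mutually orthogonal ranges,

$$
\Sigma_r=\tau(\mathrm{Id}-P_r)\quad(r\in[k]),\qquad \Sigma_{k+1}=(1-\tau)\mathrm{Id}.
$$

Thus $Y$ consists of independent $m\times p$ blocks $Y_r$, whose rows are i.i.d. $N(0,\mathrm{Id}-\tau P_r)$. The null space of $\Sigma_r$ has dimension $d_r=\operatorname{rank}P_r$, and $\tau$ is the heritability of the remaining directions.

The law of an invariant statistic depends only on $\tau$ and $\mathbf d=(d_1,\dots,d_k)$. Write $\mathbf d^+=(d_1+1,d_2,\dots,d_k)$ and

$$
\Theta(\zeta)=\{(\mathbf d,\tau):\ (1-\zeta)d\le d_r\le d\ \text{for all }r,\quad 1-\zeta\le\tau\le1\}.
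$$

Our asymptotic statements also use the following.

**Assumption 2.** The number $k$ is fixed, $p\to\infty$, and $m/p\to c\in(0,\infty)$.

For fixed $\tau$ and $d_r/p\to\rho_r\le1/k$, this model satisfies the boundedness, simultaneous diagonalizability and parametrization assumptions of [14]. The eigenvalue profile of $\Sigma_r$ vanishes on an interval of length $\rho_r$ starting at $(r-1)/k$, and equals $\tau$ elsewhere. It is a rearrangement of their step model with a null space.

### 2.1 Main results

For $k\ge3$, let $\lambda_k>0$ solve $4\lambda_k(1+\lambda_k)=\sqrt{k-2}$, and set

$$
z_k=\frac{\lambda_k^2}{1+\lambda_k^2},\qquad c_k=\Big(1-\frac2k\Big)z_k .
$$

The sequence $c_k$ increases to $1$, and $c_{72}>1/2$. For $0<z\le z_k$, define

$$
q(z)=\frac{z}{(1-z)\lambda_k^2}\le1,\qquad K(z)=\frac{2^{q(z)^2}}{\sqrt{1-z}},\qquad K_k=K(z_k).
$$

The lower bound holds at finite sample size.

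**Theorem 1 (Lower bound for polynomials).** *Under Assumption 1, let $k\ge3$, and let $L$ be an integer with $1\le L<d_*:=\min_rd_r$. Suppose that*

$$
z:=\frac{\tau^2(m+2L)}{(k-2)(d_*-L)}\le z_k .
$$

*Then the following hold for every real invariant polynomial $T(Y)$ of degree at most $2L$.*

*(a) If $\sum_rd_r<p$, then $(\mathbb E_{\mathbf d^+,\tau}T)^2\le K(z)\,\mathbb E_{\mathbf d,\tau}T^2$.*

*(b) If $0\le h\le\sqrt{z_k/z}-1$ and $h<p$, then $(\mathbb E_{\mathbf d,\tau(1-h/p)}T)^2\le K_k\,\mathbb E_{\mathbf d,\tau}T^2$.*

For fixed $z$, we have $K(z)=(1-z)^{-1/2}(1+O(1/k))$. The leading term is the second moment of the limiting likelihood ratio for a single spike [18].

We next define the competing estimators, for $c>1/2$. Fix $a_1>1/2$ and $a_2>0$ with $a_1+2a_2<\min(c,1)$. From each $Y_r$ take three disjoint sets of rows, of sizes $m_1=\lceil a_1p\rceil$, $m_2=\lfloor a_2p\rfloor$ and $m_2$. Call the first submatrix $Y_r^{(1)}$. Let $S_r$ and $S_r'$ be the uncentered sample covariance matrices of the other two.

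Let $(\hat Q_1,\dots,\hat Q_k)$ be a measurable minimizer of

$$
\sum_r\|Y_r^{(1)}Q_r\|_F^2 \tag{2}
$$

over orthogonal projections $Q_r$ of rank $d$ with $\sum_rQ_r=\mathrm{Id}$. Set

$$
\hat P_r=(\mathrm{Id}-S_r)\Big(\hat Q_r+\sum_{l\ne r}S_l\hat Q_l\Big),\qquad
\hat\tau=\frac{\operatorname{Tr}[\hat Q_1(\mathrm{Id}-S_1)(\mathrm{Id}-S_1')]}{\operatorname{Tr}[\hat Q_1(\mathrm{Id}-S_1')]}.
$$

The matrix $\hat P_r$ is not symmetric. Let $\hat d_r$ be the number of its eigenvalues with real part greater than $1/2$, counted with algebraic multiplicity.

**Theorem 2 (Exact recovery).** *Under Assumptions 1 and 2, let $k\ge3$ and $c>1/2$.*

*(a) There exist $\zeta,a>0$ such that $\mathbb P(\hat{\mathbf d}\ne\mathbf d)\le e^{-ap}$ for all large $p$.*

*(b) For every $t>0$, there exists $\zeta>0$ such that $\mathbb P(p|\hat\tau-\tau|>t)\le t$ for all large $p$.*

*Both bounds are uniform over $\Theta(\zeta)$ and over the projections $P_r$.*

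By a *moment vector* we mean a fixed number of statistics of the form

$$
p^{-1}\operatorname{Tr}\big[(p^{-1}Y^TB_1Y)\cdots(p^{-1}Y^TB_lY)\big],
$$

where $l$ is bounded and the $B_i$ are deterministic matrices of bounded operator norm. The moments used in [14] are the case $B_1=\dots=B_l$. We call a moment vector $\hat\mu$ *nondegenerate* if the eigenvalues of $\operatorname{Cov}(p\hat\mu)$ are bounded away from zero. The delta method of [14] uses the same condition.

**Corollary 3 (Main result).** *Under Assumptions 1 and 2, let $k\ge72$ and $1/2<c<c_k$. There exist $\zeta_0,\delta,h>0$, depending only on $k$ and $c$, such that Theorem 2(a) holds on $\Theta(\zeta_0)$. Moreover, the following hold along every sequence $(\mathbf d,\tau)\in\Theta(\zeta_0)$ with $d_1<d$.*

*(a) For large $p$, every polynomial $T(Y)$ of degree at most $\delta p$, invariant or not, satisfies*

$$
\mathbb E(T-\operatorname{rank}P_1)^2\ge(1+\sqrt{K_k})^{-2}
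$$

*for some projections with ranks $\mathbf d$ or $\mathbf d^+$.*

*(b) Let $\hat\mu$ be a moment vector that is nondegenerate at $(\mathbf d,\tau)$. Every measurable function of $\hat\mu$ differs from $\operatorname{rank}P_1$ with probability at least $(K_k+2)^{-1}-o(1)$, at one of the points $(\mathbf d,\tau)$ and $(\mathbf d^+,\tau)$.*

*(c) For $\hat\mu$ as in (b), every measurable function of $\hat\mu$ misses the true heritability by at least $h/(4p)$ with probability at least $(K_k+2)^{-1}-o(1)$, at one of the points $(\mathbf d,\tau)$ and $(\mathbf d,\tau(1-h/p))$.*

*Example.* Take $k=100$ and $c=0.55$. Then $c_k>0.558$ and $K_k<3.05$. Any estimator in (b) has limiting worst-case error probability above $0.19$, whereas that of $\hat d_1$ is exponentially small.

**Remark 1.** The constant $h$ stays the same when $\Theta(\zeta_0)$ is replaced by a smaller set $\Theta(\zeta)$, while $t$ in Theorem 2(b) is arbitrary. Hence, with $k$ and $c$ fixed, the factor lost by moment estimators of $\tau$ becomes arbitrarily large as $\zeta$ decreases.

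**Remark 2.** The order of the bound in Corollary 3(a) is attained. For known $\tau$, the first-moment estimator $(p-m^{-1}\|Y_1\|_F^2)/\tau$ is unbiased for $d_1$ and has variance at most $2p/(m\tau^2)$.

The endpoint $c_k$ cannot be replaced by a number greater than $1$. If $c>1$ and $\tau$ is close to $1$, then by Lemma 5 below the $d_r$ smallest eigenvalues of $m^{-1}Y_r^TY_r$ and the remaining ones lie in two fixed disjoint intervals, except with exponentially small probability. A polynomial of degree $O(\log p)$ that approximates the indicator of the first interval then counts them with vanishing error.

**Remark 3.** We do not prove that $1/2$ is the best threshold in Theorem 2, and we do not give a numerical value of $\zeta_0$. Our results leave open whether moments can be inefficient for two or three components, or when all eigenvalue profiles decrease in the same basis.

### 2.2 Specialization to nested models

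The example can also be realized in a nested design. Let $\tau<1$ be known, and set $\sigma=1-\tau$ and $P_{k+1}=0$. For $r\le k+1$, let $U_r$ consist of the first $rm$ columns of $\mathrm{Id}_{(k+1)m}$. This design is nested and balanced in the sense of [14]. Take

$$
\Sigma_r=\sigma^r\tau(\mathrm{Id}-P_r+\sigma P_{r+1})\quad(r\in[k]),\qquad \Sigma_{k+1}=\sigma^{k+1}\mathrm{Id}.
$$

The null space of $\Sigma_r$ is again the range of $P_r$. Rows in group $r$ have covariance $\sum_{s\ge r}\Sigma_s=\sigma^r(\mathrm{Id}-\tau P_r)$. Rescaling the rows recovers our model, together with one independent group whose law is known. That group can be integrated out of a polynomial without increasing its degree or second moment. Theorems 1(a) and 2(a) therefore carry over.

## 3 Background

### 3.1 Invariants and Gaussian matrices

**Lemma 4 (Procesi [19]).** *A polynomial in real symmetric matrices $A_1,\dots,A_k$ that is invariant under simultaneous orthogonal conjugation is a polynomial in the traces of words in these matrices.*

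**Lemma 5 (Davidson and Szarek [9]).** *Let $Z$ be an $N\times s$ standard Gaussian matrix with $s\le N$. Each of the events $\sigma_{\max}(Z)>\sqrt N+\sqrt s+t$ and $\sigma_{\min}(Z)<\sqrt N-\sqrt s-t$ has probability at most $e^{-t^2/2}$.*

### 3.2 Integration on the orthogonal group

**Lemma 6.** *All integrals below are with respect to invariant probability measures.*

*(a) [22, Theorem 7] For $0<\varepsilon\le2$, the $\varepsilon$-covering number of $SO(s)$ in operator norm lies between $(C\varepsilon)^{-s(s-1)/2}$ and $(C/\varepsilon)^{s(s-1)/2}$, for a universal constant $C$.*

*(b) [5, Proposition 11], extending [6]. Split the columns of $O\in SO(p)$ into disjoint blocks $O_1,\dots,O_k$. For nonnegative functions $f_r$,*

$$
\int\prod_rf_r(O_r)\,dO\le\prod_r\Big(\int f_r(O_r)^2\,dO\Big)^{1/2}.
$$

*(c) [8] If $M$ is a positive definite $p\times p$ matrix and $V$ ranges over $p\times d$ matrices with orthonormal columns, then $\int\det(V^TMV)^{-p/2}dV=(\det M)^{-d/2}$.*

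### 3.3 Normal approximation

**Lemma 7.** *Consider polynomials in a standard Gaussian vector.*

*(a) [7, Theorem 2.2] The total variation distance between a nonconstant polynomial $T$ and the normal law with the same mean and variance is at most*

$$
2\sqrt5\,(\mathbb E\|\nabla T\|_2^4)^{1/4}(\mathbb E\|\nabla^2T\|^4)^{1/4}/\operatorname{Var}T .
$$

*(b) [17, Theorem 4.1] Suppose that a sequence of centered vectors $(T_1,\dots,T_D)$, $D\ge2$, of polynomials of bounded degree converges in law. If $\mathbb E\det(\langle\nabla T_i,\nabla T_j\rangle)_{ij}$ is bounded away from zero, then the sequence converges in total variation.*

## 4 Proof of main results

### 4.1 Proof of Theorem 1

We view the mean of $T$ as a polynomial in the covariance matrices. Its derivatives in directions supported outside the null spaces are bounded in terms of $\mathbb ET^2$, uniformly as $\tau\to1$. We express the mean under the alternative using only those derivatives, taken along cycles of coordinates.

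#### 4.1.1 An inversion formula for words

Consider formal series $f=\sum_wf(w)\,w$ in noncommuting letters $e_1,\dots,e_k$. For a nonempty word $v$, let $f^\circ(v)$ be the sum of the coefficients of $f$ over the $|v|$ cyclic rotations of $v$, with multiplicity. The map $f\mapsto f^\circ$ annihilates commutators.

Write $\operatorname{Av}_{j\ne r,s}$ for the average over $j\in[k]\setminus\{r,s\}$, and set

$$
J_j=\sum_{t\ge1}e_j^t,\qquad \nu_{rs}=\operatorname{Av}_{j\ne r,s}(1-e_j)^{-1}=1+\operatorname{Av}_{j\ne r,s}J_j .
$$

Define a linear map on series without constant term by

$$
\Omega(e_{r_1}\cdots e_{r_\ell})=e_{r_1}\nu_{r_1r_2}\,e_{r_2}\nu_{r_2r_3}\cdots e_{r_\ell}\nu_{r_\ell r_1}.
$$

A *run* of a word is a maximal block of equal consecutive letters. Call a nonempty word *reduced* if it is a power of one letter, or if its first and last letters differ.

For a reduced word $w$, let $R(w)$ count how many of its $|w|$ rotations are reduced. This is $|w|$ for a power of one letter, and the number of runs otherwise. On series supported on reduced words, define a norm by

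$$
\mathcal N(b)^2=\frac12\sum_wR(w)\,z^{|w|}\,|b(w)|^2 .
$$

**Lemma 8.** *For $j\in[k]$ and $x\in\mathbb C$, there is a series $b_j^x$ supported on reduced words, whose coefficients are real polynomials in $x$, such that*

$$
\Omega(b_j^x)^\circ(v)=x^{|v|}\,\mathbf 1[v\text{ is a power of }e_j] \tag{3}
$$

*for all nonempty $v$. If $y:=z\max(1,|x|^2)\le z_k$, then $\mathcal N(b_j^x)^2\le\log K(y)$.*

*Proof.* **Construction.** Define series $\kappa_{rs}$ by

$$
\kappa_{rs}=1-\operatorname{Av}_{j\ne r,s}\ \kappa_{rj}(1-e_j\kappa_{jj})^{-1}e_j\kappa_{js}. \tag{4}
$$

This determines their coefficients by induction on word length.

Let $\iota_{rs}$ be the linear map with $\iota_{rs}(1)=\nu_{rs}$ and

$$
\iota_{rs}(e_{r_1}\cdots e_{r_\ell})=\nu_{rr_1}e_{r_1}\nu_{r_1r_2}\cdots e_{r_\ell}\nu_{r_\ell s}.
$$

Then $\iota_{rs}(fe_jf')=\iota_{rj}(f)\,e_j\,\iota_{js}(f')$. Hence the series $\chi_{rs}=\iota_{rs}(\kappa_{rs})$ satisfy

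$$
\chi_{rs}=\nu_{rs}-\operatorname{Av}_{j\ne r,s}\ \chi_{rj}(1-e_j\chi_{jj})^{-1}e_j\chi_{js}.
$$

This system also has a unique solution, and $\chi_{rs}\equiv1$ solves it. Consequently $\Omega((e_j\kappa_{jj})^t)=e_j^t$ for every $t\ge1$. It follows that $-\log(1-xe_j\kappa_{jj})$ satisfies (3).

Put $\kappa_{jj}'=\kappa_{jj}-1$ and $J_j^x=\sum_{t\ge1}x^te_j^t$. We have

$$
1-xe_j\kappa_{jj}=(1-xe_j)(1-J_j^x\kappa_{jj}'), \tag{5}
$$

and we define

$$
b_j^x=-\log(1-xe_j)-\log(1-J_j^x\kappa_{jj}'). \tag{6}
$$

By the Baker–Campbell–Hausdorff formula, (6) differs from $-\log(1-xe_j\kappa_{jj})$ by a combination of commutators $ww'-w'w$. The map $\Omega$ sends each of these to a commutator. So (6) satisfies (3).

Induction in (4) shows that every nonempty word of $\kappa_{rs}$ begins with a letter other than $e_r$ and ends with a letter other than $e_s$. Every word in the second term of (6) therefore begins with $e_j$ and ends with a different letter. Thus $b_j^x$ is supported on reduced words.

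**Norm bound.** Let $\|f\|_z^2=\sum_wz^{|w|}|f(w)|^2$, and let $f^{(R)}$ be the part of $f$ supported on words with $R$ runs. With $q=q(y)$, both $\|J_j\|_z$ and $\|J_j^x\|_z$ are at most $\sqrt q\,\lambda_k$. By (5) with $x=1$, we can rewrite (4) as

$$
\kappa_{rs}=1-\operatorname{Av}_{j\ne r,s}\sum_{t\ge0}\kappa_{rj}(J_j\kappa_{jj}')^tJ_j\kappa_{js}. \tag{7}
$$

No runs merge in these products. Fix $t$ and the number of runs taken from each factor. A word then has at most one factorization, so the norm of the product is the product of the norms.

Moreover, $e_j$ is the letter of a run whose position in the sequence of runs is fixed. Different values of $j$ therefore give disjoint supports, and averaging over $j$ gains a factor $(k-2)^{-1/2}$.

Induction on $R$ now gives $\|\kappa_{rs}^{(R)}\|_z\le q^{R/2}\xi_R$, where the power series $\xi(u)=\sum_{R\ge1}\xi_Ru^R$ solves

$$
\xi=\frac{\lambda_ku\,(1+\xi)^2}{\sqrt{k-2}\,(1-\lambda_ku\xi)}.
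$$

Equivalently,

$$
\xi=u\,\phi(\xi),\qquad \phi(s)=\lambda_k\Big(\frac{(1+s)^2}{\sqrt{k-2}}+s^2\Big).
$$

By the definition of $\lambda_k$, the number $s_*=(1+2\lambda_k)^{-1}$ is a fixed point of $\phi$. Monotone iteration from zero gives $\xi(1)\le s_*$. Lagrange inversion gives

$$
R\xi_R=[s^{R-1}]\,\phi(s)^R\le\phi(s_*)^R/s_*^{R-1}=s_*.
$$

Set $g(u)=\lambda_ku\,\xi(u)=\sum_{R\ge2}g_Ru^R$. Since $\lambda_ks_*<1/2$, we have $g(1)<1/2$ and $Rg_R<1$. Let $\beta(u)=-\log(1-g(u))=\sum_{R\ge2}\beta_Ru^R$. Then $\sum_R\beta_R\le\log2$, and the identity $u\beta'=ug'/(1-g)$ gives $R\beta_R\le2$.

The same factorization argument bounds the $R$-run part of the second term of (6) by $q^{R/2}\beta_R$ in the norm $\|\cdot\|_z$. Therefore

$$
\mathcal N(b_j^x)^2\le\frac12\sum_{\ell\ge1}\frac{y^\ell}{\ell}+\frac12\sum_{R\ge2}q^RR\beta_R^2
\le-\frac12\log(1-y)+q^2\log2 .\qquad\square
$$

#### 4.1.2 Derivatives of the mean

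By invariance, assume that each $P_r$ is diagonal and projects on a set $\mathcal I_r$ of coordinates. Expectations in this subsection and the next are taken at $P=(P_1,\dots,P_k)$.

Let $F(A)$ be the mean of $T$ when the rows of $Y_r$ have covariance $\mathrm{Id}-\tau A_r$. By Wick's formula, $F$ extends to a polynomial of degree at most $L$ on all tuples $A$ of symmetric matrices. It is invariant under simultaneous orthogonal conjugation.

Introduce commuting variables $X_{r,ij}=X_{r,ji}$, only for $i,j\notin\mathcal I_r$. For a polynomial $f$ in these variables, define the number $f(\partial)F$ as follows. Replace $X_{r,ij}$ by differentiation in $A_r$ in the direction $E_{ij}+E_{ji}$, where the $E_{ij}$ are matrix units, and evaluate at $P$.

Put $m'=\tau^2(m+2L)$, and define an inner product by

$$
\langle X_{r,ij},X_{r',i'j'}\rangle=m'\delta_{rr'}(\delta_{ii'}\delta_{jj'}+\delta_{ij'}\delta_{ji'}).
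$$

For two monomials of equal degree, sum the products of these values over all matchings between their factors. Monomials of different degrees are orthogonal, and $\langle1,1\rangle=1$.

**Lemma 9.** *If $f$ is real and $\deg f\le L$, then $(f(\partial)F)^2\le\langle f,f\rangle\,\mathbb ET^2$.*

*Proof.* Let $g(Y)=\sum_\alpha g_\alpha Y^\alpha$ be obtained from $f$ by substituting $X_{r,ij}=-\tau(Y_r^TY_r)_{ij}$. The Gaussian heat equation gives $f(\partial)F=\mathbb E[g(\partial_Y)T]$. This is a polynomial identity in the covariances, so it also holds when $\tau=1$.

The entries of $Y$ that occur in $g$ are independent standard normals, independent of the remaining entries. Integration by parts gives $f(\partial)F=\mathbb E[T\sum_\alpha g_\alpha H_\alpha(Y)]$, where the $H_\alpha$ are the monic Hermite polynomials. By Cauchy–Schwarz, it suffices to show that

$$
\sum_\alpha\alpha!\,g_\alpha^2\le\langle f,f\rangle .
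$$

Both inner products are graded by degree and are tensor products over $r$, and the map $f\mapsto g$ respects this structure. We may therefore take a single $r$, and $f$ homogeneous of degree $\ell\le L$. Write

$$
f=\sum a(i_1,\dots,i_{2\ell})\,X_{r,i_1i_2}\cdots X_{r,i_{2\ell-1}i_{2\ell}},
$$

where the tensor $a$ is symmetric under permutations of the pairs and swaps within pairs. Then $\langle f,f\rangle=(m')^\ell2^\ell\ell!\,\|a\|_2^2$.

Let $t$ be the tensor on $[m]^{2\ell}$ that equals $1$ when the two indices in every pair agree, and $0$ otherwise. With $\pi$ ranging over permutations of the $2\ell$ positions, and with Euclidean inner products of tensors,

$$
\sum_\alpha\alpha!\,g_\alpha^2=\tau^{2\ell}\sum_\pi\langle a,\pi a\rangle\langle t,\pi t\rangle
\le\tau^{2\ell}\|a\|_2^2\sum_\pi\langle t,\pi t\rangle .
$$

The last sum is the $\ell$th power of the Laplacian on $\mathbb R^m$ applied to $\|y\|_2^{2\ell}$. It equals $2^\ell\ell!\,m(m+2)\cdots(m+2\ell-2)$, which is at most $2^\ell\ell!\,(m+2L)^\ell$. $\square$

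#### 4.1.3 Expansion in cycles

For a word $v$, let $v(A)$ be the matrix obtained by substituting $A_r$ for $e_r$.

**Lemma 10.** *Let $A$ be a tuple of symmetric matrices, and let $b$ be a real series supported on reduced words. Suppose that*

$$
\operatorname{Tr}v(A)-\operatorname{Tr}v(P)=\Omega(b)^\circ(v)
$$

*for every nonempty $v$. Then $F(A)^2\le\exp(\mathcal N(b)^2)\,\mathbb ET^2$.*

*Proof.* Let $\mathbf t(A)=(\operatorname{Tr}v(A))_{1\le|v|\le L}$. By Lemma 4, $F=G\circ\mathbf t$ for a polynomial $G$. Taking homogeneous parts, we may assume that $G$ has weighted degree at most $L$, where the variable indexed by $v$ has weight $|v|$.

**Cycles.** A *cycle* $\gamma$ of length $|\gamma|=\ell$ consists of a word $w=e_{r_1}\cdots e_{r_\ell}$ and types $j_1,\dots,j_\ell$ with $j_u\notin\{r_u,r_{u+1}\}$, where $r_{\ell+1}=r_1$. We view it as a polygon. Edge $u$ has color $r_u$, and the vertex between edges $u$ and $u+1$ has type $j_u$. Lengths one and two give a loop and a double edge.

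Let $n_w\ge(k-2)^\ell$ be the number of choices of types for $w$. Writing $\bar v$ for the reversal of $v$, set

$$
\omega_\gamma=e_{r_1}(1-e_{j_1})^{-1}\cdots e_{r_\ell}(1-e_{j_\ell})^{-1},\qquad
\Delta_\gamma(v)=\omega_\gamma^\circ(v)+\omega_\gamma^\circ(\bar v),\qquad
\psi_\gamma=\frac{b(w)}{2n_w}.
$$

The average of $\omega_\gamma$ over the types is $\Omega(w)$. Traces of words in symmetric matrices are unchanged by reversal. Hence

$$
\mathbf t(A)=\mathbf t(P)+\sum_\gamma\psi_\gamma\Delta_\gamma. \tag{8}
$$

The sum is finite, because $\Delta_\gamma(v)=0$ when $|v|<|\gamma|$.

**Cycles as derivatives.** Let $\Gamma=(\gamma_1,\dots,\gamma_s)$ be a list of cycles of total length $|\Gamma|\le L$. A *placement* is an injection of its vertices into $[p]$ that sends vertices of type $j$ into $\mathcal I_j$. The number $n_\Gamma$ of placements is at least $(d_*-L)^{|\Gamma|}$.

A placement defines a monomial, with one factor $X_{r,ij}$ for each edge of color $r$ placed on $\{i,j\}$. The restriction on types ensures that $i,j\notin\mathcal I_r$. Let $M_\Gamma$ be the average of these monomials. We claim that

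$$
M_\Gamma(\partial)F=\big(\partial_{\Delta_{\gamma_1}}\cdots\partial_{\Delta_{\gamma_s}}G\big)(\mathbf t(P)). \tag{9}
$$

Fix a placement. For each edge $e$ of color $r$ placed on $\{i,j\}$, add $u_e(E_{ij}+E_{ji})$ to $P_r$, using a separate variable $u_e$ for each edge. Expand the trace of a word $v$ as a sum over closed walks, modulo the squares $u_e^2$.

The cycles have disjoint vertex sets. A surviving walk therefore either crosses no edge or goes exactly once around one cycle. Between crossings it waits at a vertex of some type $j$, where it can read only the letter $e_j$.

For walks in the forward direction, summing over the position in $v$ at which the first edge is crossed gives $\omega_\gamma^\circ(v)$. The backward direction gives $\omega_\gamma^\circ(\bar v)$. For a loop, the two directions are the two terms of $E_{ii}+E_{ii}$. The perturbed vector of traces is thus

$$
\mathbf t(P)+\sum_{i=1}^s\Delta_{\gamma_i}\prod_{e\in\gamma_i}u_e
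$$

modulo the squares. Applying $G$ and taking the coefficient of $\prod_eu_e$ proves (9).

Now apply Taylor's formula to $G$ with the increment (8). Lists of total length greater than $L$ contribute nothing, because of the weighted degree of $G$. By (9),

$$
F(A)=f(\partial)F,\qquad f=\sum_{|\Gamma|\le L}\psi_\Gamma M_\Gamma,\qquad
\psi_\Gamma=\frac1{s!}\prod_{i=1}^s\psi_{\gamma_i}, \tag{10}
$$

where the empty list contributes the constant $1$ to $f$.

**The norm of $f$.** An isomorphism between two lists consists of a bijection between their cycles and, for each cycle of length $\ell$, one of its $2\ell$ rotations and reflections. It must preserve colors and types. Let $I(\Gamma,\Gamma')$ be the number of isomorphisms.

A nonzero term in the inner product of two placed monomials matches their edges, with a choice of orientation for each edge, so that colors and endpoints agree. Since placements are injective, such a matching is an isomorphism. Conversely, an isomorphism and a placement of $\Gamma$ determine the placement of $\Gamma'$. Hence

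$$
0\le\langle M_\Gamma,M_{\Gamma'}\rangle=\frac{(m')^{|\Gamma|}}{n_\Gamma}I(\Gamma,\Gamma')\le((k-2)z)^{|\Gamma|}I(\Gamma,\Gamma').
$$

Insert this bound in $\langle f,f\rangle$, take absolute values, and remove the restriction on total length. There are $s!$ bijections between two lists of $s$ cycles, so

$$
\langle f,f\rangle\le\sum_{s\ge0}\frac{W^s}{s!},\qquad
W=\sum_{\gamma,\gamma'}|\psi_\gamma\psi_{\gamma'}|\,((k-2)z)^{|\gamma|}I(\gamma,\gamma').
$$

Let $\pi$ range over the $2|w|$ rotations and reflections of $w$. Summing over types and using $n_{\pi w}=n_w\ge(k-2)^{|w|}$ gives

$$
W\le\frac14\sum_w\sum_\pi z^{|w|}\,|b(w)\,b(\pi w)|.
$$

For reduced $w$, exactly $2R(w)$ choices of $\pi$ give a reduced word. The inequality $2|b(w)b(\pi w)|\le b(w)^2+b(\pi w)^2$ therefore yields $W\le\mathcal N(b)^2$. Lemma 9 and (10) complete the proof. $\square$

*Proof of Theorem 1.* For (a), obtain $A$ from $P$ by adding to $\mathcal I_1$ one coordinate outside $\bigcup_r\mathcal I_r$. The trace of a word increases by one if the word is a power of $e_1$, and is unchanged otherwise. Apply Lemmas 8 and 10 with $b=b_1^1$.

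For (b), we may assume $h>0$. Put $x=1-h/p$ and $A=xP$, so that $F(A)=\mathbb E_{\mathbf d,x\tau}T$. By (3), Lemma 10 applies with

$$
b=\sum_jd_j(b_j^x-b_j^1).
$$

For $s\in[0,1]$, the disc of radius $h$ about $s$ lies in the disc of radius $\sqrt{z_k/z}$ about zero. Cauchy's integral formula and Lemma 8 give $\mathcal N(\partial_sb_j^s)\le h^{-1}\sqrt{\log K_k}$. Hence

$$
\mathcal N(b)\le p(1-x)\,h^{-1}\sqrt{\log K_k}=\sqrt{\log K_k}.\qquad\square
$$

### 4.2 Proof of Theorem 2

#### 4.2.1 Approximate recovery of the null spaces

Write $P_r^\perp=\mathrm{Id}-P_r$.

**Lemma 11.** *For every $\eta\in(0,1)$ there exists $\zeta\in(0,\eta]$ such that, uniformly on $\Theta(\zeta)$ and for large $p$,*

$$
\sum_r\|P_r^\perp\hat Q_r\|_F^2\le2\eta p \tag{11}
$$

*with probability at least $1-ke^{-p/2}-e^{-p^2}$.*

*Proof.* Extend the $P_r$ to projections $Q_r\succeq P_r$ of rank $d$ that sum to the identity. Choose coordinates in which the $Q_r$ project on consecutive blocks. Write $Y_r^{(1)}=Z_r(\mathrm{Id}-\tau P_r)^{1/2}$, with $Z_r$ standard Gaussian. By Lemma 5, the event $\mathcal E=\{\max_r\|Z_r\|\le3\sqrt p\}$ has probability at least $1-ke^{-p/2}$.

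Every feasible point of (2) has the form $(O_rO_r^T)_r$, where the $O_r$ are the column blocks of some $O\in SO(p)$. Define

$$
\mathcal H(O)=\sum_r\|Z_r(\mathrm{Id}-Q_r)O_r\|_F^2,\qquad
\mathcal D(O)=\sum_r\|(\mathrm{Id}-Q_r)O_r\|_F^2 .
$$

For $0<\varepsilon\le\sqrt\eta/2$, let $\mathcal B$ be the event that $\mathcal E$ holds and some $O^*$ has $\mathcal H(O^*)\le\varepsilon^2p^2$ and $\mathcal D(O^*)\ge\eta p$. We bound $\mathbb P(\mathcal B)$ using

$$
\mathcal Z=\int\mathbf 1[\mathcal D(O)\ge\eta p/4]\,e^{-\mathcal H(O)/(2\varepsilon^2)}\,dO .
$$

**Lower bound on $\mathcal B$.** Both $\mathcal H$ and $\mathcal D$ are invariant under right multiplication by $SO(d)^k$. On $\mathcal E$, their square roots are Lipschitz in operator norm, with constants $3p$ and $\sqrt p$. On the $\varepsilon$-neighborhood of $O^*SO(d)^k$ we therefore have $\mathcal H\le16\varepsilon^2p^2$ and $\mathcal D\ge\eta p/4$.

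By Lemma 6(a), this neighborhood contains at least $(3C\varepsilon)^{-kd(d-1)/2}$ disjoint balls of radius $\varepsilon$, each of measure at least $(\varepsilon/C)^{p(p-1)/2}$. Thus, for a universal constant $C'$,

$$
\mathcal Z\ge e^{-C'p^2}\varepsilon^{p(p-d)/2}\quad\text{on }\mathcal B. \tag{12}
$$

**Upper bound in expectation.** Put $f_r=\det(\mathrm{Id}_d+\varepsilon^{-2}O_r^T(\mathrm{Id}-Q_r)O_r)$. Gaussian integration gives

$$
\mathbb Ee^{-\mathcal H(O)/(2\varepsilon^2)}=\prod_rf_r^{-m_1/2}.
$$

Since $1+x\varepsilon^{-2}\ge\varepsilon^{-2x}$ for $x\in[0,1]$, we have $\prod_rf_r\ge\varepsilon^{-2\mathcal D(O)}$. Splitting the exponent $m_1/2$ into $m_1/2-p/4$ and $p/4$ gives

$$
\mathbb E\mathcal Z\le\varepsilon^{(a_1-1/2)\eta p^2/4}\int\prod_rf_r^{-p/4}\,dO .
$$

By Lemma 6(b) and (c),

$$
\int\prod_rf_r^{-p/4}\,dO\le\prod_r\Big(\int f_r^{-p/2}\,dO\Big)^{1/2}
=(1+\varepsilon^{-2})^{-kd(p-d)/4}\le\varepsilon^{p(p-d)/2}.
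$$

This cancels the power of $\varepsilon$ in (12). By Markov's inequality,

$$
\mathbb P(\mathcal B)\le e^{C'p^2}\varepsilon^{(a_1-1/2)\eta p^2/4}.
$$

Since $a_1>1/2$, we can fix $\varepsilon$ so that the right side is at most $e^{-p^2}$.

**The minimizer.** Take $\zeta=\min(\eta,\varepsilon^2/72)$. We have

$$
Y_r^{(1)}=Z_r(\mathrm{Id}-Q_r)+E_r,\qquad E_r=Z_r(Q_r-P_r+\sqrt{1-\tau}\,P_r).
$$

On $\mathcal E$, $\sum_r\|E_r\|_F^2\le18\zeta p^2$. In particular, the value of (2) at $(Q_r)_r$ is at most $18\zeta p^2$. By the triangle inequality, the minimizer has $\mathcal H\le72\zeta p^2\le\varepsilon^2p^2$. On $\mathcal E\setminus\mathcal B$ it therefore has $\mathcal D\le\eta p$. Replacing $\mathrm{Id}-Q_r$ by $P_r^\perp$ adds at most $\sum_r(d-d_r)\le\zeta p$, which proves (11). $\square$

#### 4.2.2 Exact recovery of the dimensions

*Proof of Theorem 2(a).* Take $\eta$ small and $\zeta$ as in Lemma 11. Condition on the first sets of rows, and assume (11). Constants in $O(\cdot)$ depend only on $k$ and $a_2$, and matrix bounds are in operator norm.

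Write $S_l=(\mathrm{Id}-\tau P_l)^{1/2}W_l(\mathrm{Id}-\tau P_l)^{1/2}$, where the $W_l$ are independent white Wishart matrices with mean $\mathrm{Id}$. Except with exponentially small probability, $\|W_l\|=O(1)$ for all $l$. Then

$$
S_l=P_l^\perp+N_l+O(\sqrt\eta),\qquad N_l=P_l^\perp(W_l-\mathrm{Id})P_l^\perp .
$$

Orthogonality of the ranges gives $P_r(\hat Q_r+\sum_{l\ne r}P_l^\perp\hat Q_l)=P_r$. Since $N_l=N_lP_l^\perp$, it follows that

$$
\hat P_r-P_r=\sum_lG_lP_l^\perp\hat Q_l+O(\sqrt\eta), \tag{13}
$$

where $G_r=-N_r$ and $G_l=-N_r+P_rN_l-N_rN_l$ for $l\ne r$.

This error need not be small in operator norm. We show that it becomes small after a change of basis.

By (11), the matrices $P_l^\perp\hat Q_l$ have in total at most $2\sqrt\eta\,p$ singular values greater than $\eta^{1/4}$. Consider the smallest subspace that contains the corresponding right singular vectors and is invariant under every $P_l$. Let $\Pi$ be the orthogonal projection on it. Then $\Pi$ commutes with every $P_l$ and has rank at most $s=2(k+1)\sqrt\eta\,p$. Also $\|P_l^\perp\hat Q_l(\mathrm{Id}-\Pi)\|\le\eta^{1/4}$, so (13) gives

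$$
(\hat P_r-P_r)(\mathrm{Id}-\Pi)=O(\eta^{1/4}). \tag{14}
$$

Next multiply (13) by $\Pi$ on both sides. Each resulting term of the sum has the form $A(W_j-\mathrm{Id})A'$, where $A$ and $A'$ are independent of $W_j$, have rank at most $s$, and have norm $O(1)$. For the term containing $N_rN_l$, we take $j=r$ and absorb $N_l$ into $A'$.

Such a term involves only the compression of $W_j-\mathrm{Id}$ to an independent subspace of dimension at most $2s$. For $\eta$ small enough that $2s\le m_2$, Lemma 5 bounds this compression by $O(\sqrt{s/m_2})$, with probability at least $1-2e^{-s}$. Therefore

$$
\Pi(\hat P_r-P_r)\Pi=O(\eta^{1/4}). \tag{15}
$$

The remaining block $(\mathrm{Id}-\Pi)(\hat P_r-P_r)\Pi$ is $O(1)$. Conjugate by $\Lambda=\Pi+\eta^{1/8}(\mathrm{Id}-\Pi)$, which commutes with $P_r$. This multiplies the remaining block by $\eta^{1/8}$ and the opposite off-diagonal block by $\eta^{-1/8}$. By (14) and (15),

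$$
\Lambda\hat P_r\Lambda^{-1}-P_r=O(\eta^{1/8}).
$$

Fix $\eta$ so that this norm is less than $1/2$. No matrix on the segment from $P_r$ to $\Lambda\hat P_r\Lambda^{-1}$ then has an eigenvalue with real part $1/2$. Hence $\hat d_r=d_r$. We have excluded a bounded number of events, each of exponentially small probability. $\square$

#### 4.2.3 Estimation of the heritability

*Proof of Theorem 2(b).* Again condition on the first sets of rows and assume (11). Drop the subscript $1$, and put $C=\mathrm{Id}-\tau P$. Since $C-(1-\tau)\mathrm{Id}=\tau P^\perp$ and $P^\perp(\mathrm{Id}-C)=0$,

$$
\tau-\hat\tau=\frac{\operatorname{Tr}[\hat Q(S-C)(\mathrm{Id}-S')]+\tau\operatorname{Tr}[\hat QP^\perp(C-S')]}{\operatorname{Tr}[\hat Q(\mathrm{Id}-S')]}.
$$

For a fixed matrix $A$, we have $\operatorname{Var}\operatorname{Tr}(AS)\le2m_2^{-1}\|C^{1/2}AC^{1/2}\|_F^2$, and likewise for $S'$. Moreover,

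$$
\|\hat QP^\perp\|_F^2\le2\eta p,\qquad \|\hat QC^{1/2}\|_F^2\le3\eta p,\qquad \mathbb E\|\mathrm{Id}-S'\|^2=O(1).
$$

Conditioning on $S'$ in the first term, we see that the numerator has second moment $O(\eta)$.

The denominator has variance $O(1)$ and mean $\tau(d-\|P^\perp\hat Q\|_F^2)$, which is at least $d/2$ for small $\eta$. Chebyshev's inequality and Lemma 11 give

$$
\mathbb P(p|\hat\tau-\tau|>t)\le O(\eta/t^2)+o(1).
$$

Choosing $\eta$ small enough completes the proof. $\square$

## References

1. T. W. Anderson and H. Rubin. Statistical inference in factor analysis. *Proc. Third Berkeley Symposium*, vol. 5, 1956.
2. Z. Bai, J. Chen and J. Yao. On estimation of the population spectral distribution from a high-dimensional sample covariance matrix. *Aust. N. Z. J. Stat.* 52, 2010.
3. A. Balanov, T. Bendory and D. Edidin. The generalized method of moments is (almost) statistically efficient in low-SNR Gaussian latent-variable models. arXiv:2605.30095.
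4. A. S. Bandeira, D. Kunisky and A. S. Wein. Computational hardness of certifying bounds on constrained PCA problems. arXiv:1902.07324.
5. F. Barthe, D. Cordero-Erausquin, M. Ledoux and B. Maurey. Correlation and Brascamp–Lieb inequalities for Markov semigroups. *Int. Math. Res. Not.*, 2011. Numbering as in arXiv:0907.2858.
6. E. Carlen, E. Lieb and M. Loss. A sharp analog of Young's inequality on $S^N$ and related entropy inequalities. *J. Geom. Anal.* 14, 2004.
7. S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* 143, 2009.
8. Y. Chikuse. The matrix angular central Gaussian distribution. *J. Multivariate Anal.* 33, 1990.
9. K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
10. Z. Fan and I. M. Johnstone. Eigenvalue distributions of variance components estimators in high-dimensional random effects models. *Ann. Statist.* 47, 2019.
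11. B. Flury. Common principal components in $k$ groups. *J. Amer. Statist. Assoc.* 79, 1984.
12. D. Fu, C. Jones, Y. Sohn and A. S. Wein. Degree-$o(n)$ optimality of approximate message passing. arXiv:2611.35830.
13. H. Jia and A. Vijayaraghavan. Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594.
14. I. M. Johnstone, Y. Wu and R. Xie. Method of moments estimation of high-dimensional covariance using a parametric model. arXiv:2608.01590.
15. W. Kong and G. Valiant. Spectrum estimation from samples. *Ann. Statist.* 45, 2017.
16. D. Kunisky, C. Moore and A. S. Wein. Tensor cumulants for statistical inference on invariant distributions. *FOCS*, 2024.
17. I. Nourdin, D. Nualart and G. Poly. Absolute continuity and convergence of densities for random vectors on Wiener chaos. *Electron. J. Probab.* 18, 2013. arXiv:1207.5115.
18. A. Onatski, M. Moreira and M. Hallin. Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.* 41, 2013.
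19. C. Procesi. The invariant theory of $n\times n$ matrices. *Adv. Math.* 19, 1976.
20. A. Skeja, D. Gutiérrez Espinoza, F. Skerman and A. S. Wein. Sharp low-degree thresholds for planted-vs-planted testing. arXiv:2606.05266.
21. Y. Sohn and A. S. Wein. Sharp phase transitions in estimation with low-degree polynomials. *STOC*, 2025.
22. S. Szarek. Metric entropy of homogeneous spaces. *Banach Center Publ.* 43, 1998. arXiv:math/9701213.
23. R. Xie and I. M. Johnstone. CLT for linear spectral statistics in high-dimensional random effects models. Preprint, 2024.

## Appendix: Proof of Corollary 3

Since $c<c_k$, we can choose $\zeta_0\le1/2$ and $\delta>0$ so small that Theorem 2(a) holds on $\Theta(\zeta_0)$ and

$$
0<\frac{c+2\delta}{(1-2/k)(1-\zeta_0-k\delta)}<\bar z<z_k
$$

for some $\bar z$. Take $L=\lfloor\delta p\rfloor$ and $h=\sqrt{z_k/\bar z}-1$.

Let $\mathbb P_0$ denote the law at $(\mathbf d,\tau)$. Let $\mathbb P_1$ denote the law at $(\mathbf d^+,\tau)$ in parts (a) and (b), and at $(\mathbf d,\tau(1-h/p))$ in part (c). For large $p$, Theorem 1 gives

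$$
(\mathbb E_1T)^2\le K_k\,\mathbb E_0T^2 \tag{16}
$$

for every invariant polynomial $T$ of degree at most $\delta p$.

**Part (a).** Replace $T(Y)$ by the Haar average of $T(YO)$. By Jensen's inequality, this does not increase the worst-case risk, so we may assume that $T$ is invariant. Let $s^2$ be the larger of its two mean squared errors. Applying (16) to $T-d_1$ gives $1-s\le\sqrt{K_k}\,s$, as required.

**Parts (b) and (c).** Let $T=p\hat\mu-\mathbb E_0(p\hat\mu)$. Under either law, write $Y$ as a linear function of an $n\times p$ standard Gaussian matrix $Z$. Differentiating the traces gives, for a constant $C$,

$$
\|\nabla T_i\|_2\le C(1+\|Z\|/\sqrt p)^C,\qquad
\|\nabla^2T_i\|\le Cp^{-1}(1+\|Z\|/\sqrt p)^C. \tag{17}
$$

By the Gaussian Poincaré inequality, $\operatorname{Cov}T$ is bounded under both laws. By (16), $\mathbb E_1T$ is bounded.

Every subsequence therefore has a further subsequence along which the means and covariances converge. Along it, Lemma 7(a) and the Cramér–Wold device show that $T$ converges to Gaussian laws $\gamma_0$ and $\gamma_1$ under $\mathbb P_0$ and $\mathbb P_1$. The law $\gamma_0$ is nondegenerate by assumption. All moments converge, by Gaussian hypercontractivity.

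Apply (16) to $f(T)$, for a fixed polynomial $f$, and pass to the limit:

$$
\Big(\int f\,d\gamma_1\Big)^2\le K_k\int f^2\,d\gamma_0 .
$$

By the Riesz representation theorem, there is a function $g$ with $\int g^2d\gamma_0\le K_k$ such that $g\gamma_0$ and $\gamma_1$ have the same moments. Both measures have entire characteristic functions, so $\gamma_1=g\gamma_0$. In particular, $\gamma_1$ is nondegenerate.

We next upgrade to convergence in total variation. If $T$ is scalar, this follows from Lemma 7(a). Otherwise, let $V_{ij}=\langle\nabla T_i,\nabla T_j\rangle$. Under either law, the Poincaré inequality and (17) give $\mathbb EV\succeq\operatorname{Cov}T$ and $\operatorname{Var}V_{ij}=O(p^{-2})$. Hence $\mathbb E\det V$ is bounded away from zero for large $p$, and Lemma 7(b) applies after centering.

Consequently, uniformly over events $\mathcal A$ determined by $\hat\mu$,

$$
\mathbb P_1(\mathcal A)^2\le K_k\,\mathbb P_0(\mathcal A)+o(1).
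$$

If a test based on $\hat\mu$ has both error probabilities at most $\alpha$, then $(1-\alpha)^2\le K_k\alpha+o(1)$. Thus $\alpha\ge(K_k+2)^{-1}-o(1)$. Since the original subsequence was arbitrary, this bound holds along the whole sequence.

For (b), use the test that rejects when the estimate equals $d_1+1$. For (c), the two heritabilities differ by $\tau h/p\ge h/(2p)$, and we use the test that selects the one closer to the estimate. $\square$
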